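\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Bg}{\mathcal{B}}
\newcommand{\Cg}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Cond}{Condition}
\newtheorem{Ex}{Example}[section]

\title{Critical smoothness for robust parameter estimation\\ in pair-copula constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
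\maketitle

\begin{abstract}
The stepwise semiparametric estimator of a pair-copula parameter relies on
correct parametric models at the preceding levels. We determine how far this
requirement can be relaxed. In a simplified regular vine with unknown margins,
let one pair-copula be Gaussian, and assume of the others only that their
log-densities and $h$-functions obey given local H\"older bounds of order
$s<1$. The Gaussian parameter can be estimated uniformly at the rate $n^{-1/2}$
if and only if $s\geq1/4$ at level two, $s\geq(1+\sqrt{17})/8$ at level three,
and $s\geq2^{-1/(j-1)}$ at level $j\geq4$. These thresholds are the same for all
regular vines. Sufficiency is proved with rank-based estimators, and extends to
smooth, strictly ordered one-parameter families. From level four on, the
threshold is that of a first-order plug-in estimator, so no higher-order bias
correction can lower it in the Gaussian case. In that case, for fixed $s$, the
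exponent of the best possible rate decays geometrically with the level.
\end{abstract}

\section{Introduction}\label{sec:intro}

A pair-copula construction (PCC) assembles a multivariate distribution from
bivariate copulae, arranged in levels along a regular vine (Joe~\cite{joe},
Bedford and Cooke~\cite{bc}, Aas \textit{et al.}~\cite{aas}). Its parameters are
commonly fitted with the stepwise semiparametric (SSP) estimator. Hob{\ae}k
Haff~\cite{hh} established the asymptotic normality of this estimator, and its
semiparametric efficiency for the Gaussian copula. Gauss and Nagler~\cite{gn}
have since allowed the dimension to grow.

The SSP estimate at a given level needs no model for the margins, but it does
need correct models for the pair-copulae that precede it. Section~3.2
of~\cite{hh} considers removing this weakness by estimating the conditional
distributions nonparametrically. It argues that errors then accumulate from one
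level to the next, and that the approach fails around the fourth or fifth level
unless further assumptions are made. It leaves open what these assumptions must
be.

Later work has been encouraging for smooth models. Hob{\ae}k Haff and
Segers~\cite{hs} conjectured that their empirical pair-copula converges at the
rate $n^{-1/2}$. Following Gijbels \textit{et al.}~\cite{gov}, Portier and
Segers~\cite{ps} obtained this rate for one conditioning variable and
conditional margins with more than three derivatives. Nagler and
Czado~\cite{nc} proved a dimension-free rate for density estimation when the
pair-copula densities are continuously differentiable. All these are sufficient
conditions.

Our aim is a necessary and sufficient condition, at every level. We describe the
nuisance pair-copulae by a H\"older exponent $s$. For a Gaussian pair-copula with
$l$ conditioning variables, that is, at level $l+1$, the rate $n^{-1/2}$ turns
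out to be uniformly attainable exactly when $s\geq s_l$, where
\begin{equation}\label{eq:sl}
s_1=\frac14,\qquad s_2=\frac{1+\sqrt{17}}{8},\qquad s_l=2^{-1/l}\quad(l\geq3).
\end{equation}
Table~\ref{tab:s} lists some values. Thus Lipschitz regularity is enough at all
levels, whereas any lower exponent fails at a finite level, whatever the
estimator.

\begin{table}[ht]
\centering
\caption{Critical smoothness for a Gaussian pair-copula}\label{tab:s}
\smallskip
\begin{tabular}{lcccccc}
\hline
Level $l+1$ & 2 & 3 & 4 & 5 & 6 & 10\\
$s_l$ & 0.250 & 0.640 & 0.794 & 0.841 & 0.871 & 0.926\\
\hline
\end{tabular}
\end{table}

The value $s_1=1/4$ is familiar from the estimation of variances and covariances
in regression on one covariate (Wang \textit{et al.}~\cite{wang}, Robins
\textit{et al.}~\cite{robins09}, Shen \textit{et al.}~\cite{shen}), and at that
level we only adapt known ideas. At higher levels, the conditional distributions
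are compositions of H\"older functions. It is known that exponents below one
multiply under composition, which here gives $\alpha=s^l$; see Juditsky
\textit{et al.}~\cite{jlt}, and Bos and Schmidt-Hieber~\cite{bos} for vines
viewed as compositions. The analogy with regression would then suggest the
threshold $\alpha=1/4$, reached by higher-order bias corrections (Robins
\textit{et al.}~\cite{robins08}). By \eqref{eq:sl}, this is wrong for every
$l\geq2$. For $l\geq3$ one needs $\alpha\geq1/2$, which is what a first-order
estimator requires. First-order estimators are known to be optimal in models
that specify only the accuracy of a pilot estimate (Balakrishnan
\textit{et al.}~\cite{bkw}). Here they are optimal in an ordinary smoothness
model. A particular difficulty in proving this is that the inner functions of
the composition are conditional distributions of observed variables, so the data
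carry direct information on each of them.

Section~\ref{sec:est} presents the estimators, and Section~\ref{sec:low} the
lower bounds and the main result, Theorem~\ref{th:main}. Two examples follow in
Section~\ref{sec:ex}, and some remarks in Section~\ref{sec:end}. The lower bounds
are proved in the Appendix.

We work with $n$ independent observations from a simplified PCC on a known
regular vine. The margins are continuous, strictly increasing and unknown. Fix
an edge at level $l+1\geq2$, with conditioned variables $X,Y$ and conditioning
variables $\bZ=(Z_1,\ldots,Z_l)$. Its copula is $C_\theta$, where $\theta$ lies
in a compact interval $\Theta$ of positive length. The $h$-functions of a
pair-copula with density $c$ are $\int_0^uc(t,v)\dd t$ and $\int_0^uc(v,t)\dd t$.
Conditional distribution functions are obtained from the margins by the recursion
\begin{equation}\label{eq:rec}
F_{i|D\cup j}=h(F_{i|D},F_{j|D}),
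\end{equation}
where $h$ is the appropriate $h$-function of the edge $(i,j|D)$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and
density. For $0<s<1$, the $s$-H\"older norm of a function $f$ is
\[
\sup_x|f(x)|+\sup_{0<|x-x'|\leq1}|f(x)-f(x')|/|x-x'|^s.
\]
Fix any function $H:[1,\infty)\to[2,\infty)$.

\begin{Cond}\label{c:holder}
Each pair-copula other than $C_\theta$ has a positive density. For every
$R\geq1$, its log-density and its two $h$-functions, evaluated at
$(\Phi(x),\Phi(y))$, have $s$-H\"older norm at most $H(R)$ on $[-R,R]^2$.
\end{Cond}

\begin{Cond}\label{c:family}
The function $C_\theta(u,v)$ is infinitely differentiable in $(\theta,u,v)$ on
$\Theta\times(0,1)^2$, and $\partial_\theta C_\theta>0$ there.
\end{Cond}

Condition~\ref{c:holder} is local, so it allows unbounded densities and tail
dependence. For a suitable $H$, it covers any finite collection of copulae that
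are smooth, with positive density, in the open unit square.
Condition~\ref{c:family} holds for the Gaussian family with
$\Theta\subset(-1,1)$, for the Clayton family with $\Theta\subset(0,\infty)$ and
for the Gumbel family with $\Theta\subset(1,\infty)$. We study the minimax risk
\[
\Risk_n=\inf_{\hat\theta}\,\sup\,\E|\hat\theta-\theta|,
\]
the supremum being over $\theta$, the margins, and the pair-copulae satisfying
Condition~\ref{c:holder}. The model shrinks as $s$ increases. Throughout, $l$ and
$s$ are fixed as $n\to\infty$, and
\[
\alpha=s^l .
\]

\section{Robust estimators}\label{sec:est}

Our estimators use $(X,Y,\bZ)$ only, and only through ranks. In the analysis we
may therefore take the margins to be uniform. The sample is divided into a
bounded number of parts of about equal size. In this section, constants depend
only on $s$, $l$, $H$ and the family. Since $\Theta$ is bounded, events of
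probability $O(1/n)$ may be ignored.

\subsection{An orthogonal estimating equation}

From the first part, take the sample medians $x_0,y_0$ of $X,Y$, and the box
$\mathcal Z$ spanned by the sample quartiles of $Z_1,\ldots,Z_l$. We condition on
this part, and assume that these quantiles are within $1/100$ of their limits.
Put
\[
\bI=(I_1,I_2)=(1\{X\leq x_0\},1\{Y\leq y_0\}),\qquad
\bp(\bz)=\E(\bI\mid\bZ=\bz).
\]
The pair-copula densities are bounded below on compact subsets of $(0,1)^2$.
Hence an $h$-function maps such a set into a compact subset of $(0,1)$,
uniformly over the model. For $\bz\in[1/5,4/5]^l$, all arguments and values in
the recursion \eqref{eq:rec} for $\bp(\bz)$ therefore lie in a fixed compact
interval $\I\subset(0,1)$. On $\I^2$, each $h$-function is Lipschitz in its first
argument and $s$-H\"older in its second. It follows that on $[1/5,4/5]^l$ the
function $\bp$ is $\alpha$-H\"older, and the density of $\bZ$ is bounded away from
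zero and infinity.

For $\bu\in(0,1)^2$, define
\[
\psi_\theta(\bI;\bu)=I_1I_2-C_\theta(\bu)-\nabla C_\theta(\bu)^T(\bI-\bu).
\]
If $\theta_0$ is the true value, then $\E(I_1I_2\mid\bZ)=C_{\theta_0}(\bp)$. By
Taylor's formula, for $\bu$ in a compact set and $k=0,1$,
\begin{equation}\label{eq:orth}
\E\{\partial_\theta^k\psi_\theta(\bI;\bu)\mid\bZ\}
=\partial_\theta^k\{C_{\theta_0}(\bp)-C_\theta(\bp)\}+O(|\bu-\bp|^2).
\end{equation}
This is Neyman orthogonality, as used by Chernozhukov
\textit{et al.}~\cite{dml}. Let
\[
\Psi(\theta)=\E\bigl[1\{\bZ\in\mathcal Z\}
\{C_{\theta_0}(\bp(\bZ))-C_\theta(\bp(\bZ))\}\bigr].
\]
We shall construct statistics $\Psi_n(\theta)$ for which
\begin{equation}\label{eq:goal}
\sup_\theta\E|\partial_\theta^k(\Psi_n-\Psi)(\theta)|=O(a_n),\qquad k=0,1,
\end{equation}
and let $\hat\theta$ minimise $|\Psi_n|$. The supremum of a function on $\Theta$
is bounded by a constant times the sum of the $L^1$ norms of the function and
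its derivative. So \eqref{eq:goal} gives $\E\sup|\Psi_n-\Psi|=O(a_n)$. By
Condition~\ref{c:family}, there is $c>0$ with
$c|\hat\theta-\theta_0|\leq|\Psi(\hat\theta)|\leq2\sup|\Psi_n-\Psi|$. The risk of
$\hat\theta$ is thus $O(a_n)$.

\subsection{First-order estimator}\label{sec:first}

Let $\delta=n^{-1/(2\alpha+1)}$. We build a finite list of candidates for $\bp$.

The $h$-functions, restricted to $\I^2$, have a uniform $O(\delta^s)$-net of
log-cardinality $O(1/\delta)$. To see this, expand $h(u,v)$ in the
Faber--Schauder basis of $\I$ in the variable $u$. The two coefficients of the
linear part have bounded $s$-H\"older norm in $v$. Each of the $2^k$ coefficients
of generation $k$ is half the difference of the integrals of the density over
two intervals of length $O(2^{-k})$, and so has norm $O(2^{-k})$. A univariate
H\"older ball of radius $b$ has a $t$-net of log-cardinality $O((b/t)^{1/s})$
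(Kolmogorov and Tikhomirov~\cite{kt}). Since $s<1$, approximating generation $k$
to within $\delta^s/(k+1)^2$ has a total cost of order
\[
\sum_{k\geq0}2^k\{2^{-k}(k+1)^2\delta^{-s}\}^{1/s}=O(1/\delta).
\]

Next, every $\lceil n\delta\rceil$-th order statistic of the first part is used to
cut each axis into $O(1/\delta)$ intervals. With probability $1-O(1/n)$, they all
have length $O(\delta)$. There are $\exp(O(1/\delta))$ nondecreasing functions
that are constant on these intervals and take values in $\delta\Z\cap[0,1]$. One
of them is within $O(\delta)$ of the true margin.

Insert all combinations of these margins and $h$-functions in \eqref{eq:rec},
projecting every intermediate value on $\I$. This gives $\exp(O(1/\delta))$
candidates. For the best combination, the error after $k$ levels is
$O(\delta^{s^k})$, by induction. Hence one candidate is within
$O(\delta^\alpha)$ of $\bp$ on $\mathcal Z$. Choose each component of
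$\hat\bp$ by least squares, using the observations of the second part that have
$\bZ\in\mathcal Z$. For bounded responses and $m$ bounded candidates, the
expected squared $L^2$ error of this choice is at most twice that of the best
candidate, plus $O((1+\log m)/n)$ (Gy\"orfi \textit{et al.}~\cite{gkkw},
Theorem~7.1). Thus
\[
\E\bigl[1\{\bZ\in\mathcal Z\}|\hat\bp(\bZ)-\bp(\bZ)|^2\bigr]
=O\bigl(\delta^{2\alpha}+(n\delta)^{-1}\bigr)=O\bigl(n^{-2\alpha/(2\alpha+1)}\bigr).
\]
Let $\Psi_n(\theta)$ be the mean of
$1\{\bZ\in\mathcal Z\}\psi_\theta(\bI;\hat\bp(\bZ))$ over a third part. The terms
and their $\theta$-derivatives are bounded. By \eqref{eq:orth}, we obtain
\eqref{eq:goal} with $a_n=n^{-1/2}+n^{-2\alpha/(2\alpha+1)}$.

\subsection{Higher-order estimator for levels two and three}\label{sec:higher}

Suppose that $l\leq2$ and $s\geq s_l$. We combine undersmoothing on separate
subsamples (Newey and Robins~\cite{nr}) with a Taylor expansion in independent
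estimates (Koltchinskii and Li~\cite{kl}).

From one part, compute the frequencies of $\bI$ on a grid with about
$n^{1/(4l)}$ sample-quantile intervals along each side of $\mathcal Z$, and
project them on $\I$. By H\"older continuity and Hoeffding's inequality, this
pilot $\hat\bp_0$ has uniform error $O(n^{-c})$ on $\mathcal Z$ for some $c>0$,
with probability $1-O(1/n)$. Condition on it, and fix $K$ with $c(K+1)\geq1/2$.

From $K$ further parts we define $\hat\bp_1,\ldots,\hat\bp_K$. The first
component of $\hat\bp_i(\bz)$ is the value of $I_1$ at the \emph{successor} of
$\bz$ in the $i$-th of these parts, or zero if there is none. For $l=1$, the
successor is the observation with the smallest $Z_1>z_1$. The bias is then
$O(n^{-s})$.

For $l=2$, the first component of $\bp$ has the form
$h(h'(x_0,z_a),h''(z_b,z_a))$, where $h,h',h''$ are $h$-functions and
$\{a,b\}=\{1,2\}$. It is $s^2$-H\"older in $z_a$ and $s$-H\"older in $z_b$. Using
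order statistics of the first part, cut the $b$-th side of $\mathcal Z$ into
$k\asymp n^{s/(1+s)}$ intervals, each of length of order $1/k$. Among the
observations whose $Z_b$ is in the same interval as $z_b$, the successor is the
one with the smallest $Z_a>z_a$. For $t\leq1/50$, the probability that there is no
successor with $Z_a-z_a\leq t$ is at most $\exp(-c'nt/k)$, with $c'>0$. The bias
is therefore $O((k/n)^{s^2}+k^{-s})=O(n^{-s^2/(1+s)})$.

The second component is treated likewise, with its own $a$ and $b$. Since $s_2$
is the positive root of $4s^2=1+s$, in both cases $\bar\bp=\E\hat\bp_i$ satisfies
$|\bar\bp-\bp|=O(n^{-1/4})$ on $\mathcal Z$. Let $\Psi_n(\theta)$ be the mean,
over a last part, of
\[
1\{\bZ\in\mathcal Z\}\sum_{m=0}^K\frac1{m!}\,
D_\bu^m\psi_\theta(\bI;\hat\bp_0)[\hat\bp_1-\hat\bp_0,\ldots,\hat\bp_m-\hat\bp_0],
\]
with all estimates evaluated at $\bZ$. By independence, the expectation of the
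sum over the $K$ parts is a Taylor polynomial, equal to
$\psi_\theta(\bI;\bar\bp)+O(n^{-1/2})$. By \eqref{eq:orth}, the bias of $\Psi_n$
is $O(n^{-1/2})$.

Given the $K$ parts, the variance of $\Psi_n$ is $O(1/n)$. Deleting one
observation from these parts changes the conditional mean by at most a constant
times the probability of the set of $\bz\in\mathcal Z$ that have it as a
successor. For each component, this set is an interval or a rectangle that ends
at the deleted observation and has no other observation of that part in its
interior. In a part of size $m$, its probability exceeds $t$ with chance at most
$(1-t)^{m-1}$, and so has second moment $O(n^{-2})$. By the Efron--Stein
inequality, the conditional mean also has variance $O(1/n)$. The same argument
applies to $\partial_\theta\Psi_n$. This gives \eqref{eq:goal} with
$a_n=n^{-1/2}$.

Together, the two estimators prove the following.

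\begin{Theorem}\label{th:up}
Under Conditions~\ref{c:holder} and~\ref{c:family}, for every regular vine, there
is a rank-based estimator with maximal risk
$O(n^{-1/2}+n^{-2\alpha/(2\alpha+1)})$. If $s\geq s_l$, there is one with maximal
risk $O(n^{-1/2})$.
\end{Theorem}

\section{Lower bounds}\label{sec:low}

From now on, $C_\theta$ is Gaussian, $\Theta\subset(-1,1)$, and $\rho\neq0$ is an
interior point of $\Theta$. We add to $X$ a rapidly oscillating function of
$\bZ$, of size $\eps$. If the oscillation cannot be detected, it passes for
noise, and the correlation appears to be reduced by an amount of order $\eps^2$.
This principle, with the matching of normal moments, is that of Wang
\textit{et al.}~\cite{wang}. The task is to produce the oscillation with
pair-copulae, and to hide it.

Let $\beta$ be $1/2$, $(1+s)/2$ or $1$, according to the case of
Theorem~\ref{th:low} below. Choose a small $\zeta>0$, then a much smaller
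$\eta>0$, and define $N$, $M$, $R$, $\eps$ and $\sigma$ by
\[
n=N^{2\alpha+\beta-\zeta},\qquad M=N^\eta,\qquad R=\log n,\qquad
\eps=N^{-\alpha},\qquad\sigma^2=1-\eps^2.
\]
Fix an integer $J\geq2$ with $M^{-J}\leq1/n$. We write $x\lesssim y$ if
$x=O(M^Cy)$ with $C$ depending only on $s$ and $l$, and $x\approx y$ if also
$y\lesssim x$. Such powers of $M$ are negligible compared with $N^\zeta$. The
scales of the construction are
\begin{equation}\label{eq:scales}
\delta_{l+1}=\eps,\qquad\delta_j=(M\delta_{j+1})^{1/s}\approx N^{-s^{j-1}},
\qquad j=l,\ldots,1.
\end{equation}
They satisfy $\delta_1\leq\cdots\leq\delta_l\leq\eps\leq1/M$.

\subsection{A chain of pair-copulae}

We recall three standard properties of regular vines (Bedford and
Cooke~\cite{bc}, Kurowicka and Cooke~\cite{kc}). The variables of an edge carry a
sub-vine. Removing one of its conditioned variables leaves the variables of an
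edge at the preceding level. A conditioned variable of the edge appears in no
conditioning set of the sub-vine. By removing $Y$, then $X$, and so on, we can
therefore number the $Z_j$, with $Z_{l+1}=X$, so that
\begin{equation}\label{eq:edges}
(Z_{j-1},Z_j\mid Z_1,\ldots,Z_{j-2}),\qquad j=2,\ldots,l+1,
\end{equation}
are edges. We call them links. All edges other than the links and the edge of
$C_\theta$ receive the independence copula. Any further variables are then
independent noise, and will be omitted.

\begin{Lemma}\label{l:fg}
There are $1$-periodic functions $f$ and $g$, with $f$ infinitely differentiable
and $g$ Lipschitz, such that the following holds for $T$ uniform on $[0,1]$. The
first $J$ moments of $f(T)$ are standard normal. The variable $S=g(T)$ has mean
zero, and
\begin{equation}\label{eq:sf}
\E\{P(S)u(S)\}=\E P(S)\int_0^1u(t)\dd t
\end{equation}
for all polynomials $P$ of degree at most $2J$ and all bounded $1$-periodic $u$.
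\end{Lemma}

Fix a smooth function $0\leq\Lambda\leq1$, equal to one on $[-2/3,2/3]$ and
supported in $(-1,1)$. The grid of mesh $t$ has the cells
$[(k-\frac12)t,(k+\frac12)t)$, $k\in\Z$. To a grid $\G$ we attach the random phase
\[
\Gamma_\G(w)=\sum_kU_k\Lambda(w/t-k),
\]
with independent $U_k$, uniform on $[0,1]$. If $z$ is in cell $k$ and
$|w-z|\leq t/6$, then $\Gamma_\G(w)$ is $U_k$ plus a function of $w$, $U_{k-1}$
and $U_{k+1}$. Variables attached to cells are called \emph{hidden}. They are
independent, and are drawn once, before the $n$ observations.

Section~\ref{sec:start} specifies a starting index $j_0\in\{1,2\}$ and the law of
$(Z_1,\ldots,Z_{j_0})$. It also specifies a phase $T_{j_0}$, which is a function
of the normal score $W_{j_0}=\Phi^{-1}\{F(Z_{j_0}\mid Z_1,\ldots,Z_{j_0-1})\}$.
Let $\Cg$ be the grid of mesh $M\delta_l$ on the $z_l$-axis. Under the
\emph{alternative}, for $j_0<j\leq l$,
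\begin{equation}\label{eq:chain}
\begin{gathered}
Z_j=W_j-\delta_jg(T_{j-1}),\qquad
T_j=W_j/\delta_j+1\{j=l\}\,\Gamma_\Cg(W_j),\\
X=\sigma W_{l+1}+\eps f(T_l).
\end{gathered}
\end{equation}
The new variables $W_j$ and $Y$ are standard normal and independent of the
starting ones. They are also mutually independent, except that $(W_{l+1},Y)$ is
bivariate normal with correlation $\rho/\sigma$.

Under the \emph{null}, $(Z_1,\ldots,Z_{j_0})$ is generated in the same way. For
$j_0<j\leq l$ we put $Z_j=W_j-\delta_jS_j$, with fresh independent copies $S_j$ of
$S$. The pair $(X,Y)$ is independent of $\bZ$, and standard bivariate normal with
correlation $\rho$.

\subsection{Two ways of starting the chain}\label{sec:start}

In the \emph{simple start}, $j_0=1$, the variable $Z_1=W_1$ is standard normal,
and $T_1=\Gamma_\A(Z_1)$, where $\A$ has mesh $\delta_1$.

The \emph{multiscale start} is used when $l\geq3$ and $s^{l-1}>1/2$, so that in
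particular $s^2>1/2$. Here $j_0=2$. Let $r=\lceil(1-s)/\eta\rceil$ and, for
$i=0,\ldots,r$,
\[
K_i=M^i,\qquad t_i=(M^3\delta_2K_i)^{1/s}\approx N^{-1}K_i^{1/s}.
\]
Note that $K_r\approx N^{1-s}$. Let $\A_i$ be the grid in the $(z_1,z_2)$-plane
with meshes $t_i$ and $1/K_i$. For each cell $q$ of $\A_i$ that meets $[-R,R]^2$,
with indices $(k_1,k_2)$, put
\[
\mu_q(z_1,z_2)=M\delta_2\,\Lambda(z_1/t_i-k_1)\Lambda(K_iz_2-k_2),\qquad
\gamma_q=\partial\mu_q/\partial z_2-z_2\mu_q .
\]
Attach to $q$ a hidden variable $\omega_q$ with a fixed, infinitely
differentiable density supported in $[-1,1]$. Let $Z_1$ be standard normal and,
summing over the cells of all the $\A_i$,
\begin{equation}\label{eq:first}
F(z_2\mid z_1)=\Phi(z_2)+\varphi(z_2)\sum_q\omega_q\mu_q(z_1,z_2).
\end{equation}
The density of $(Z_1,Z_2)$ is then
$\varphi(z_1)\varphi(z_2)(1+\sum_q\omega_q\gamma_q)$. Finally,
$T_2=W_2/\delta_2+\Gamma_\Bg(W_2)$, where $\Bg$ is the grid of mesh $M^2\delta_2$
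on the $z_2$-axis.

The reason for the many scales is as follows. A test could search over the
hidden variables of $\Bg$ and $\Cg$, which are comparatively few, and then
compare observations within the cells of $\A_0$. The grid $\A_1$ subdivides those
cells, the grid $\A_2$ subdivides them again, and so on. For $s>1/2$, the number
of pieces grows faster than the number of hidden variables per grid decreases.

\subsection{The critical smoothness}

\begin{Theorem}\label{th:low}
Let $C_\theta$ be Gaussian, and let the other pair-copulae range over
Condition~\ref{c:holder}. For every regular vine,
$\Risk_n\geq n^{-2\alpha/(2\alpha+\beta)-o(1)}$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\beta=1/2$, for all $l\geq1$ and $0<s<1$;
\item[(b)] $\beta=(1+s)/2$, if $l=2$ and $s\leq3/4$;
\item[(c)] $\beta=1$, if $l\geq3$ and $s^{l-1}>1/2$.
\end{enumerate}
\end{Theorem}

Lemma~\ref{l:fg} and Theorem~\ref{th:low} are proved in the Appendix. Our main
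result follows.

\begin{Theorem}\label{th:main}
In the setting of Theorem~\ref{th:low}, with $s_l$ as in \eqref{eq:sl}:
\begin{enumerate}
\item[(i)] If $s\geq s_l$, then $\Risk_n\asymp n^{-1/2}$. If $s<s_l$, then
$\Risk_n\geq n^{-1/2+c}$ for some $c>0$ and all large $n$.
\item[(ii)] If $l\geq3$ and $2^{-1/(l-1)}<s<s_l$, then
$\Risk_n=n^{-2\alpha/(2\alpha+1)+o(1)}$.
\item[(iii)] If $\alpha\leq1/4$, then
$n^{-4\alpha/(4\alpha+1)-o(1)}\leq\Risk_n=O(n^{-2\alpha/(2\alpha+1)})$.
\end{enumerate}
\end{Theorem}

\begin{proof}
The upper bounds are in Theorem~\ref{th:up}. A lower bound of order $n^{-1/2}$
holds already in the bivariate normal submodel. The exponent in
Theorem~\ref{th:low} is less than $1/2$ exactly when $2\alpha<\beta$. In case (a)
with $l=1$, and in cases (b) and (c), this means $s<s_l$. These cases cover all
$s$ slightly below $s_l$, and smaller values of $s$ give larger models. This
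proves (i). The lower bounds in (ii) and (iii) are cases (c) and (a).
\end{proof}

\section{Examples}\label{sec:ex}

\begin{Ex}
Take a five-dimensional D-vine and $s=3/4$, and let the pair-copula of interest
be Gaussian. If it is $C_{13|2}$ or $C_{14|23}$, its parameter can be estimated at
the rate $n^{-1/2}$. If it is $C_{15|234}$, the minimax risk is
$n^{-27/59+o(1)}$, and the first-order estimator attains it. At level ten of a
larger vine, the best exponent is between $0.130$ and $0.231$. For $s=0.9$, the
rate $n^{-1/2}$ is attainable up to level seven and no further.
\end{Ex}

\begin{Ex}
For $s\geq s_l$, the estimator $\hat\theta$ of Theorem~\ref{th:up} can be used to
protect the SSP estimator. Report $\hat\theta^{\mathrm{SSP}}$ if
$|\hat\theta^{\mathrm{SSP}}-\hat\theta|\leq An^{-1/2}$, and $\hat\theta$
otherwise. For fixed $A$, the maximal risk is still $O(n^{-1/2})$. At any
distribution in the model where the SSP estimator is root-$n$ consistent, it is
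the one reported, with a limiting probability that tends to one as
$A\to\infty$. For a Gaussian pair-copula and $s<s_l$, Theorem~\ref{th:main} shows
that no modification of the SSP estimator has maximal risk $O(n^{-1/2})$.
\end{Ex}

\section{Concluding remarks}\label{sec:end}

The accumulation of errors described in~\cite{hh} is, for a Gaussian pair-copula
and H\"older exponents below one, a property of the estimation problem itself.
For Lipschitz pair-copulae it does not affect the attainable rate at any fixed
level. Strong dependence plays no part in the lower bounds, as the densities of
the nuisance pair-copulae that we use tend uniformly to one.

Several questions remain. The lower bounds use the Gaussian family, and other
families might have smaller thresholds. Below the threshold, we have identified
the exact exponent only in the range of Theorem~\ref{th:main}(ii); elsewhere it is
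determined within a factor of two. We have not studied asymptotic variances.
Finally, the estimator of Section~\ref{sec:first} searches an exponentially long
list, and we do not know whether $s_l$ can be reached in polynomial time for
$l\geq3$.

\appendix
\section*{Appendix}
\setcounter{section}{1}

Below, $n$ is large. Constants may depend on $s,l,\rho,\zeta,\eta$ and $J$, but
not on the hidden variables.

\subsection{Proof of Lemma~\ref{l:fg}}

Let $x_0,\ldots,x_J$ be the Gauss--Hermite nodes, with their positive weights.
Let $f$ equal $x_i$ on an arc of the circle $\R/\Z$ of length $\ell_i$, and join
these arcs by smooth transitions of fixed shape and total length $t$. The moment
equations of orders $0,\ldots,J$ form a Vandermonde system in the $\ell_i$. As
$t\to0$, its solution tends to the quadrature weights, so it is positive for
small $t$.

For $g$, we modify a B-spline so that it is bounded below on its support, while
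keeping the conditions of Strang and Fix~\cite{sf}. Let $m=2J$, and let $B$ be
the density of a sum of $m+1$ independent uniform variables. For small $t>0$,
\[
B+t\sum_{k=0}^m(-1)^k\binom mk1_{[k,k+1)}
\]
is a probability density that is bounded below on $[0,m+1)$. Indeed, $B$ is
bounded below on $[1,m]$, and the two end coefficients are positive. Its Fourier
transform is $(\mathrm e^{\mathrm ix}-1)^{m+1}$ times a function that is smooth
for $x\neq0$. Let $S$ have this law, shifted to mean zero. Then
$\E(S^k\mathrm e^{2\pi\mathrm ijS})=0$ for $k\leq m$ and all integers $j\neq0$,
which gives \eqref{eq:sf}. The quantile function of $S$ is Lipschitz, and we let
$g(x)$ be its value at $2\operatorname{dist}(x,\Z)$. \qed

\subsection{The chain as a member of the model}

\begin{Lemma}\label{l:member}
For all values of the hidden variables, the null belongs to the model with
$\theta=\rho$. The alternative is within total variation distance $o(1/n)$ of a
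member of the model with $\theta=\rho/\sigma$.
\end{Lemma}

\begin{proof}
Suppose first that $(W,Z)$ has density $\varphi(w)\varphi(z)\{1+\gamma(w,z)\}$,
where $W$ is standard normal and $\gamma$ has $s$-H\"older norm $o(1)$ on $\R^2$.
We claim that its copula satisfies Condition~\ref{c:holder}. The density of $Z$
is $\varphi(1+\bar\gamma)$, where $\bar\gamma$ also has norm $o(1)$. Let
$z(x)=F_Z^{-1}(\Phi(x))$. The normal tail probabilities at $x$ and $z(x)$ agree
within a factor of two, on both sides. Since $\varphi\circ\Phi^{-1}$ is concave and
vanishes at $0$ and $1$, the ratio $\varphi(x)/\varphi(z(x))$ is bounded. So
$z(\cdot)$ is Lipschitz. The copula density at $(\Phi(w),\Phi(x))$ is
$\{1+\gamma(w,z(x))\}/\{1+\bar\gamma(z(x))\}$, which differs from one by $o(1)$ in
H\"older norm. Its logarithm thus has norm $o(1)$. By integration, the
$h$-functions have norm at most $1+\varphi(0)+o(1)<2$. This proves the claim.

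For the link \eqref{eq:first}, a cell $q$ of $\A_i$ has
$\sup|\gamma_q|=O(M^2\delta_2K_i)$. The H\"older constant of $\gamma_q$ in $z_1$ is
$O(M^2\delta_2K_i/t_i^s)=O(1/M)$. In $z_2$ it is
$O(M^2\delta_2K_i^{1+s})\lesssim N^{1-s-s^2}$, which tends to zero as $s^2>1/2$.
At most $4(r+1)$ supports overlap at any point, so the claim applies.

The other links have the form $W_j=Z_j+\mu(W_{j-1})$, after $X$ has been divided
by $\sigma$. Here $\mu$ is $O(\delta_j)$, with Lipschitz constant
$O(\delta_j/\delta_{j-1})$. By \eqref{eq:scales}, its H\"older norm is $O(1/M)$.
Replace each such link by
\[
W_j=Z_j+\tau(Z_j)\mu(W_{j-1}),
\]
where $\tau$ is smooth with bounded derivatives, equal to one on $[-R,R]$ and to
zero outside $[-R-1,R+1]$. This changes an observation only if some
$|W_j|>R-1$, which has probability $o(1/n)$. For the pair $(W_{j-1},Z_j)$ we now
have $1+\gamma=\exp(-z\tau\mu-\tau^2\mu^2/2)(1+\tau'\mu)$. So $\gamma$ has norm
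$O(R/M)$, and the claim applies again.

Finally, $\Phi(W_j)=F(Z_j\mid Z_1,\ldots,Z_{j-1})$. The conditional density of
$Z_j$ given $Z_1,\ldots,Z_{j-1}$ is therefore its marginal density times the
copula density of $(W_{j-1},Z_j)$, evaluated at
$F(Z_{j-1}\mid Z_1,\ldots,Z_{j-2})$ and $F(Z_j)$. This is the PCC formula, because
within the sub-vine on $Z_1,\ldots,Z_j$ all other edges containing $Z_j$ carry the
independence copula. The same reasoning applies to $Y$, and to the null.
\end{proof}

\subsection{Averaging the likelihood ratio}\label{sec:avg}

Let $\bv=(z_{j_0+1},\ldots,z_l,x,y)$, and let $P_0$ be the law of these variables
under the null. Let $L$ be their conditional density with respect to $P_0$ under
the alternative, given $z_1,\ldots,z_{j_0}$ and the hidden variables. It depends
on the start of the chain only through $T_{j_0}$ modulo one. For a grid $\G$, let
$\E_\G$ integrate out the hidden variable of the cell that contains the current
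point.

\begin{Lemma}\label{l:avg}
With $G(\bv)=C\mathrm e^{|\bv|}$ for a large constant $C$,
\[
|L-1|\leq\eps G,\qquad
\Bigl|\int_0^1L\dd T_{j_0}-1\Bigr|\leq G/n,\qquad
|\E_\Cg L-1|\leq\delta_lG\quad\text{in cases (b) and (c)}.
\]
\end{Lemma}

\begin{proof}
Let $\phi_\eps$ be the centred bivariate normal density with variances
$1-\eps^2$ and $1$, and covariance $\rho$. Put
$e_j(t)=\varphi(z_j+\delta_jt)/\varphi(z_j)$ and
$e(t)=\phi_\eps(x-\eps t,y)/\phi_0(x,y)$. With $S_j=g(T_{j-1})$,
\[
L=e(f(T_l))\prod_{j_0<j\leq l}\frac{e_j(S_j)}{\E e_j(S)},\qquad
T_j=\frac{z_j}{\delta_j}+S_j+1\{j=l\}\,\Gamma_\Cg(z_l+\delta_lS_l).
\]
The denominators are at least $1/2$, by Jensen's inequality. For bounded $t$, the
factors and their derivatives of any fixed order in $t$, $\delta_j$ and $\eps$ are
bounded by polynomials in $|\bv|$ times $\mathrm e^{o(1)|\bv|}$. Products of such
bounds are absorbed in $G$, and we suppress them below. In particular
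$e_j=1+O(\delta_j)$ and $e=1+O(\eps)$, which gives the first inequality.

The Taylor coefficients of $\int_0^1e(f(t))\dd t$ at $\eps=0$, up to order $J$,
depend only on the first $J$ moments of $f$. The mean of $e$ under the standard
normal law is identically one. Hence
\begin{equation}\label{eq:mom}
\int_0^1e(f(t))\dd t=1+O(\eps^J)=1+O(1/n).
\end{equation}
Under $\E_\Cg$, the phase $T_l$ is uniform modulo one, and the $S_j$ are fixed.
Since $1/n\leq\delta_l$ in cases (b) and (c), the third inequality follows.

For the second, let $T_{j_0}$ be uniform. If $l=j_0$, use \eqref{eq:mom}.
Otherwise, replace each $e_j$ by its Taylor polynomial $P_j$ of degree $J$ in
$t$, with error $O(\eps^J)$. For $j<l$, all later factors are $1$-periodic
functions of $S_j$. Thus \eqref{eq:sf}, applied for $j=j_0+1,\ldots,l-1$ in turn,
extracts the factor $\E P_j(S)$ and leaves $T_j$ uniform modulo one. What remains
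is
\[
\E\{P_l(S)\,u(S+\Delta(S))\},\qquad
\Delta(t)=\Gamma_\Cg(z_l+\delta_lt)-\Gamma_\Cg(z_l),
\]
where $u$ is a translate of the smooth periodic function $e\circ f$. The $k$-th
derivative of $\Delta$ is $O(M^{-k})$. Expanding both $\Delta$ and $u$, we get
\[
u(t+\Delta(t))=u(t)+\sum_{1\leq k<J}u^{(k)}(t)Q_k(t)+O(M^{-J})
\]
for bounded $t$, with polynomials $Q_k$ of degree less than $J$. Each $u^{(k)}$
integrates to zero over a period. By \eqref{eq:sf} and \eqref{eq:mom}, the
remaining expectation is $\E P_l(S)+O(1/n)$. The factors $\E P_j(S)$ cancel the
denominators, up to an error of the same order.
\end{proof}

Call $\A$ the \emph{starting grid} in the simple start, and
$\A_0,\ldots,\A_r,\Bg$ the starting grids in the multiscale start. In the latter,
assume $(z_1,z_2)\in[-R,R]^2$. For each starting grid $\G$, the law of $T_{j_0}$
modulo one under $\E_\G$ is uniform up to $O(1/n)$ in total variation. We verify
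this for each grid.

For $\A$ the law is exactly uniform. In the multiscale start,
$W_2=\Phi^{-1}\{\Phi(z_2)+\varphi(z_2)\mu\}$, where
$\mu=\sum\omega_q\mu_q=O(M\delta_2)$. In this range,
$\partial W_2/\partial\mu=\varphi(z_2)/\varphi(W_2)=1+o(1)$, and the $k$-th
derivative is $O(R^{k-1})$. So $W_2-z_2=O(M\delta_2)$, and the law under $\E_\Bg$
is exactly uniform. If $q$ is the cell of $\A_i$ containing $(z_1,z_2)$, then
$\partial\mu/\partial\omega_q=M\delta_2$. As a function of $\omega_q$, the variable
$T_2/M$ thus has first derivative $1+o(1)$ and bounded higher derivatives.
Integrating by parts $J$ times gives
$\E_{\A_i}\mathrm e^{2\pi\mathrm ikT_2}=O((M|k|)^{-J})$ for integers $k\neq0$. It
remains to sum the Fourier series.

By Lemma~\ref{l:avg}, it follows that $\E_\G(L-1)=O(G/n)$ for every starting
grid. Let $\Pi$ be the product of the commuting operators $1-\E_\G$ over these
grids, and let $\xi=\Pi(L-1)$. Then
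\begin{equation}\label{eq:xi}
L-1=\xi+O(G/n),\qquad\xi=O(\eps G).
\end{equation}
In cases (b) and (c), we split this further:
\begin{equation}\label{eq:ab}
\xi=a+b,\qquad a=\Pi(L-\E_\Cg L)=O(\eps G),\qquad
b=\Pi(\E_\Cg L-1)=O(\delta_lG).
\end{equation}
The functions $\xi$, $a$ and $b$ are annihilated by $\E_\G$ for every starting
grid, and $a$ also by $\E_\Cg$. At a given point, they depend only on the hidden
variables of the cells containing that point, and of the adjacent cells.

\subsection{An exponential moment bound}

The next lemma uses symmetrisation in the manner customary for degenerate
$U$-statistics (de la Pe\~na and Gin\'e~\cite{dg}).

\begin{Lemma}\label{l:chaos}
Let $\nu$ be a measure of bounded total mass, and $\G_0,\ldots,\G_k$ a fixed number
of grids, each in one or two coordinates, with independent random elements
attached to their cells. Let $F(z)$ be a uniformly bounded function of the
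elements of the cells containing $z$ and of the adjacent cells. Suppose that, for
each $i$, integrating out the element of the cell of $\G_i$ containing $z$ gives
zero. Let $m_i$ be the largest mass of a cell of $\G_i$, and $\bar m_i$ the
largest mass of an intersection of cells of $\G_0,\ldots,\G_i$. If
\[
\lambda^2\max(\bar m_0m_1,\ldots,\bar m_{k-1}m_k,\bar m_k)\to0,
\]
then $\E\exp(t\lambda\int F\dd\nu)\to1$ for every fixed $t$, uniformly in $F$ and
in the laws of the elements.
\end{Lemma}

\begin{proof}
Colour the cells of each grid by the parities of their indices, and split the
integral according to the colours of the cells containing $z$. By H\"older's
inequality, it suffices to treat one of these boundedly many pieces. Condition on
the elements of all other colours. Then $F(z)$ depends on just one element of
each grid.

Given the other grids, the integral is a sum of independent centred terms, one
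for each cell $q$ of $\G_i$. We may therefore multiply these terms by independent
random signs $\epsilon_{iq}$, at the price of doubling $t$. Do this for each $i$,
and condition on the original elements. Let $\mathcal P_i$ be the partition
generated by $\G_0,\ldots,\G_i$. Define
\[
Y_c=\int_cF\dd\nu\quad(c\in\mathcal P_k),\qquad
Y_c=\sum_{q\in\G_i}\epsilon_{iq}Y_{c\cap q}\quad(c\in\mathcal P_{i-1}),\qquad
V_i=\sum_{c\in\mathcal P_i}Y_c^2 .
\]
Then $|Y_c|\leq\nu(c)$, and the symmetrised integral is
$\sum_{q\in\G_0}\epsilon_{0q}Y_q$. Integrating out the $\epsilon_{0q}$ bounds its
exponential moment by $\E\exp(C\lambda^2V_0)$.

For $i\geq1$, the variable $V_{i-1}$ is a nonnegative quadratic form in the
$\epsilon_{iq}$, whose matrix $A$ has trace $V_i$. Its operator norm is at most
$\bar m_{i-1}m_i$, because
\[
\sum_c\Bigl(\sum_qx_qY_{c\cap q}\Bigr)^2
\leq\sum_c\nu(c)\sum_qx_q^2\,\nu(c\cap q)\leq\bar m_{i-1}m_i\sum_qx_q^2 .
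\]
The exponential moment of a nonnegative quadratic form in signs is at most that
of the same form in standard normal variables. Thus, if
$0\leq4u\bar m_{i-1}m_i\leq1$,
\[
\E_{\epsilon_i}\exp(uV_{i-1})\leq\det(I-2uA)^{-1/2}\leq\exp(2uV_i).
\]
Iterate with $u=O(\lambda^2)$, and use $V_k=O(\bar m_k)$. This gives the upper
bound $1+o(1)$. The lower bound $1$ is Jensen's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{th:low}}

Average the laws of the $n$ observations over the hidden variables, under the
null and under the alternative. We show that the total variation distance between
the two mixtures tends to zero. By Lemma~\ref{l:member} and Le Cam's two-point
inequality, this gives, for some $c>0$,
\[
\Risk_n\geq\tfrac12\{1-o(1)\}\,|\rho/\sigma-\rho|
\geq c\,\eps^2=c\,n^{-2\alpha/(2\alpha+\beta-\zeta)}.
\]
As $\zeta$ is arbitrarily small, the theorem follows. We use the second moment
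method (Ingster and Suslina~\cite{is}). A prime refers to an independent copy of
the hidden variables. In Lemma~\ref{l:chaos}, the element of a cell will be its
hidden variable together with this copy.

\medskip\noindent\textit{Cases (a) and (b).}
Use the simple start, and let $P$ be the null law of one observation. The
$\chi^2$ divergence of the mixture from $P^n$ satisfies
\begin{equation}\label{eq:chi}
1+\chi^2=\E\Bigl\{1+\int(L-1)(L'-1)\dd P\Bigr\}^n
\leq\{1+o(1)\}\,\E\exp\Bigl(n\int\xi\xi'\dd P\Bigr),
\end{equation}
by \eqref{eq:xi}. Put $\mathrm d\nu=G^2\dd P$. This measure has bounded mass and
bounded marginal densities. Put also $\lambda=n\eps^2=N^{\beta-\zeta}$.

In case (a), condition on the variables of $\Cg$, if there are any. Apply
Lemma~\ref{l:chaos} to $F=\xi\xi'/(\eps G)^2$ and the single grid $\A$. Its
hypothesis holds since $\lambda^2\delta_1\approx N^{-2\zeta}$.

In case (b), use \eqref{eq:ab} to write
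\begin{equation}\label{eq:split}
n\int\xi\xi'\dd P=\lambda\int F_1\dd\nu+n\delta_l^2\int F_2\dd\nu,\qquad
F_1=\frac{aa'+ab'+ba'}{(\eps G)^2},\quad F_2=\frac{bb'}{(\delta_lG)^2}.
\end{equation}
By the Cauchy--Schwarz inequality, the two terms can be treated separately. For
$F_1$, use the grids $\A,\Cg$. Both $\bar m_0m_1$ and $\bar m_1$ are
$\lesssim N^{-1-s}$, while $\lambda^2=N^{1+s-2\zeta}$. For $F_2$, use $\A$ alone.
Here $(n\delta_2^2)^2\delta_1\approx N^{4s^2-3s-2\zeta}$, which tends to zero as
$s\leq3/4$.

\medskip\noindent\textit{Case (c).}
Use the multiscale start, with $\zeta<2\alpha-s$; this is possible since
$s^{l-1}>1/2$. The perturbation \eqref{eq:first} may be detectable from the sample
of $(Z_1,Z_2)$. However, it is common to the two hypotheses, and we shall see
that its individual coefficients cannot be learnt. We therefore condition on that
sample.

\smallskip\noindent\textit{Step 1: the posterior law.}
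Let $D_q$ be the support of $\mu_q$, and let $k_0=4(r+1)$. Give each observation a
random label, depending only on $(Z_1,Z_2)$ and the $\omega_q$, so that the joint
density of $(z_1,z_2)$ and the label $q$ is
\[
\varphi(z_1)\varphi(z_2)\{1_{D_q}/k_0+\omega_q\gamma_q\}.
\]
The remaining mass, which does not depend on the hidden variables, receives a
blank label. Revealing the labels can only increase the total variation distance.
Given the labelled sample of $(Z_1,Z_2)$, the $\omega_q$ are independent. The
likelihood for $\omega_q$ is proportional to $\prod(1+k_0\omega_q\gamma_q)$, the
product being over the observations labelled $q$.

For $q\in\A_i$, we have $\sup|\gamma_q|\lesssim\delta_2K_r\approx N^{1-2s}$, and
\[
n\int\gamma_q^2\lesssim n\,\frac{t_i}{K_i}\,(\delta_2K_i)^2
\lesssim N^{2\alpha-2s}K_i^{1+1/s}\lesssim N^{(2s^{l+1}-3s^2+1)/s}.
\]
Both exponents are negative, because $l\geq3$ and $s^2>1/2$ give
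\[
2s^{l+1}-3s^2+1\leq(2s^2-1)(s^2-1)<0.
\]
Moreover, $\int\gamma_q\varphi(z_2)\dd z_2=0$. Hence, given the hidden variables,
the sums of $\gamma_q$ and of $\gamma_q^2$ over the observations labelled $q$ have
means and variances $O(n\int\gamma_q^2)$. There are polynomially many cells. By
Bernstein's inequality, with probability tending to one, all these sums are
$O(N^{-c})$. Here $c>0$ depends only on $s$ and $l$, provided $\eta$ is small. On
this event, every log-likelihood is $O(N^{-c})$ on $[-1,1]$. So the posterior law
of every $\omega_q$ is within $O(N^{-c})$ of its prior, in total variation.

\smallskip\noindent\textit{Step 2: the empirical measure.}
Let $\hat P$ be the empirical law of $(Z_1,Z_2)$. With probability tending to one,
it is supported in $[-R,R]^2$. Consider the rectangles meeting this square whose
first side is a cell of some mesh $t_i$, and whose second side is a cell of some
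mesh $1/K_j$ or of $\Bg$. There are polynomially many. Each has probability at
most its area, and $n$ times its area is $\gtrsim N^{2\alpha-s-\zeta}$. By
Chernoff's bound, with probability tending to one, each has $\hat P$-mass at most
twice its area. Likewise, each cell of $\Bg$ has mass at most $2M^2\delta_2$.

Fix a labelled sample for which the events of Steps 1 and 2 hold. The labelled
sample has the same law under both hypotheses. It therefore suffices to show that
the conditional $\chi^2$ divergence of the remaining variables tends to zero,
uniformly on these events. Writing $L_k$ for $L$ at the $k$-th value of
$(Z_1,Z_2)$, and $P=\hat P\otimes P_0$, we have
\[
1+\chi^2=\E\prod_{k=1}^n\Bigl\{1+\int(L_k-1)(L_k'-1)\dd P_0\Bigr\}
\leq\{1+o(1)\}\,\E\exp\Bigl(n\int\xi\xi'\dd P\Bigr).
\]
Both copies of the hidden variables now follow the posterior law. We use
\eqref{eq:split} again, with $\mathrm d\nu=G^2\dd P$ and $\lambda=N^{1-\zeta}$.

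\smallskip\noindent\textit{Step 3: centring under the posterior.}
Let $\bar\E_i$ integrate out the element of the current cell of $\A_i$ under the
posterior law, and $\E_i$ under the prior law. For $F=F_1$ or $F_2$, write
\[
F=\sum_{\mathcal O\subset\{0,\ldots,r\}}F_{\mathcal O},\qquad
F_{\mathcal O}=\prod_{i\in\mathcal O}\bar\E_i
\prod_{i\notin\mathcal O}(1-\bar\E_i)F .
\]
By H\"older's inequality, the terms can be treated separately. Since $\E_iF=0$, we
may replace $\bar\E_i$ by $\bar\E_i-\E_i$ for $i\in\mathcal O$. By Step~1, this
shows that $F_{\mathcal O}=O(N^{-c|\mathcal O|})$. As
$n\delta_l^2\leq\lambda=o(N)$, the terms with $|\mathcal O|\geq1/c$ contribute
$o(1)$ to the exponent.

\smallskip\noindent\textit{Step 4: the remaining terms.}
Let $|\mathcal O|<1/c$, and condition on the variables of the grids $\A_i$ with
$i\in\mathcal O$. List the other $\A_i$ in increasing order. Since $c$ does not
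depend on $\eta$, the first of them has $t_i\approx N^{-1}$, consecutive ones have
$K_i\approx K_{i'}$, and the last has $K_i\approx N^{1-s}$. Append $\Bg$ to the
list and, for $F_1$, also $\Cg$. Then $F_{\mathcal O}$ is centred for each grid in
its list. By Step~2, and since the $z_l$-margin of $G^2\dd P_0$ has a bounded
density, the masses in Lemma~\ref{l:chaos} have the following bounds, in the sense
of $\lesssim$.
\[
\begin{array}{llll}
\hline
\text{Grid}&\text{Cell }(m)&\text{Intersection }(\bar m)&
m\times\text{preceding }\bar m\\
\hline
\A_i&N^{-1}K_i^{1/s-1}&N^{-1}K_i^{-1}&N^{-2}K_i^{1/s-2}\\
\Bg&N^{-s}&N^{-1-s}&N^{-2}\\
\Cg&N^{-s^{l-1}}&N^{-1-s-s^{l-1}}&N^{-1-s-s^{l-1}}\\
\hline
\end{array}
\]
Because $s>1/2$ and $s^{l-1}>1/2$, every entry of the last column is at most
$N^{-2}$, and so is the final intersection mass for $F_1$. As
$\lambda^2=N^{2-2\zeta}$, Lemma~\ref{l:chaos} applies to the terms of $F_1$.

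For $F_2$, the list ends with $\Bg$, and the multiplier is
$n\delta_l^2\leq\lambda$. The only new requirement concerns the final intersection
mass, and
\[
(n\delta_l^2)^2N^{-1-s}\approx N^{(1-s)(1-4s^{l-1})-2\zeta}\to0 .
\]
So Lemma~\ref{l:chaos} applies to these terms as well. The conditional $\chi^2$
divergence tends to zero, which completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{aas} Aas, K., Czado, C., Frigessi, A. and Bakken, H. (2009). Pair-copula
constructions of multiple dependence. \textit{Insurance Math. Econom.}
\textbf{44} 182--198.

\bibitem{bkw} Balakrishnan, S., Kennedy, E.H. and Wasserman, L. (2023). The
fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

\bibitem{bc} Bedford, T. and Cooke, R.M. (2002). Vines -- a new graphical model
for dependent random variables. \textit{Ann. Statist.} \textbf{30} 1031--1068.

\bibitem{bos} Bos, T. and Schmidt-Hieber, J. (2023). A supervised deep learning
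method for nonparametric density estimation. arXiv:2306.10471.

\bibitem{dml} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen,
C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for
treatment and structural parameters. \textit{Econom. J.} \textbf{21} C1--C68.

\bibitem{dg} de la Pe\~na, V.H. and Gin\'e, E. (1999). \textit{Decoupling: From
Dependence to Independence}. New York: Springer.

\bibitem{gn} Gauss, J. and Nagler, T. (2025). Properties of stepwise parameter
estimation in high-dimensional vine copulas. arXiv:2511.17291.

\bibitem{gov} Gijbels, I., Omelka, M. and Veraverbeke, N. (2015). Estimation of a
copula when a covariate affects only marginal distributions. \textit{Scand. J.
Stat.} \textbf{42} 1109--1126.

\bibitem{gkkw} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002).
\textit{A Distribution-Free Theory of Nonparametric Regression}. New York:
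Springer.

\bibitem{hh} Hob{\ae}k Haff, I. (2013). Parameter estimation for pair-copula
constructions. \textit{Bernoulli} \textbf{19} 462--491.

\bibitem{hs} Hob{\ae}k Haff, I. and Segers, J. (2015). Nonparametric estimation
of pair-copula constructions with the empirical pair-copula. \textit{Comput.
Statist. Data Anal.} \textbf{84} 1--13.

\bibitem{is} Ingster, Yu.I. and Suslina, I.A. (2003). \textit{Nonparametric
Goodness-of-Fit Testing Under Gaussian Models}. New York: Springer.

\bibitem{joe} Joe, H. (1996). Families of $m$-variate distributions with given
margins and $m(m-1)/2$ bivariate dependence parameters. In \textit{Distributions
with Fixed Marginals and Related Topics} 120--141. Hayward, CA: IMS.

\bibitem{jlt} Juditsky, A.B., Lepski, O.V. and Tsybakov, A.B. (2009).
Nonparametric estimation of composite functions. \textit{Ann. Statist.}
\textbf{37} 1360--1404.

\bibitem{kt} Kolmogorov, A.N. and Tikhomirov, V.M. (1961). $\varepsilon$-entropy
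and $\varepsilon$-capacity of sets in functional spaces. \textit{Amer. Math. Soc.
Transl. (2)} \textbf{17} 277--364.

\bibitem{kl} Koltchinskii, V. and Li, M. (2023). Functional estimation in
high-dimensional and infinite-dimensional models. arXiv:2310.16129.

\bibitem{kc} Kurowicka, D. and Cooke, R. (2006). \textit{Uncertainty Analysis
with High Dimensional Dependence Modelling}. Chichester: Wiley.

\bibitem{nc} Nagler, T. and Czado, C. (2016). Evading the curse of dimensionality
in nonparametric density estimation with simplified vine copulas.
\textit{J. Multivariate Anal.} \textbf{151} 69--89.

\bibitem{nr} Newey, W.K. and Robins, J.M. (2018). Cross-fitting and fast
remainder rates for semiparametric estimation. arXiv:1801.09138.

\bibitem{ps} Portier, F. and Segers, J. (2018). On the weak convergence of the
empirical conditional copula under a simplifying assumption.
\textit{J. Multivariate Anal.} \textbf{166} 160--181.

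\bibitem{robins08} Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008).
Higher order influence functions and minimax estimation of nonlinear functionals.
In \textit{Probability and Statistics: Essays in Honor of David A. Freedman}
335--421. Beachwood, OH: IMS.

\bibitem{robins09} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart,
A. (2009). Semiparametric minimax rates. \textit{Electron. J. Stat.} \textbf{3}
1305--1321.

\bibitem{shen} Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal
estimation of variance in nonparametric regression with random design.
\textit{Ann. Statist.} \textbf{48} 3589--3618.

\bibitem{sf} Strang, G. and Fix, G. (1973). A Fourier analysis of the finite
element variational method. In \textit{Constructive Aspects of Functional
Analysis} 793--840. Rome: Cremonese.

\bibitem{wang} Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008). Effect of
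mean on variance function estimation in nonparametric regression.
\textit{Ann. Statist.} \textbf{36} 646--664.

\end{thebibliography}

\end{document}
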